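# On Hereditary Duality in the Monge-Kantorovich Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramachandran and Rüschendorf showed that a probability space is perfect exactly when it satisfies the Monge-Kantorovich duality theorem together with a stability requirement on the optimal value. We drop stability and ask only that the duality theorem hold on every sub σ-algebra of the completed space (*hereditary duality*). For every probability space we compute the supremum of the duality gaps over these σ-algebras, all second spaces and all measurable functions with values in $[0,1]$. It equals the supremum of the weights of mixtures of atomless measures that are dominated by the law of a random variable and carried outside its range. Hereditary duality is then equivalent to diffuse forms of (i) perfectness, (ii) the extension property, (iii) the projection property and (iv) the countable additivity of charges. It is strictly weaker than perfectness, but a space is perfect if and only if its square has hereditary duality.

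*AMS Subject Classification:* 60A10, 28A35, 49Q22.
*Key words:* duality gap, marginals, perfect measure, atomless kernel, universally null set.

## 1 Introduction

Kellerer (1984) proved the duality theorem of the transportation problem for bounded Borel functions and tight marginals. Ramachandran and Rüschendorf (1995) extended it to abstract spaces, one of which is perfect. Related work concerns sets that are null for all measures with given marginals (Haydon and Shulman (1996)), unbounded costs on Polish spaces (Beiglböck, Léonard and Schachermayer (2012)), and nonperfect marginals with restricted classes of costs (Rigo (2020)).

A *duality space* is one for which the theorem holds against every second space and for every bounded measurable function. Ramachandran and Rüschendorf (1996) asserted that such spaces are perfect. In their paper of 2000 they withdrew the proof and established the converse for *strong* duality spaces, for which the optimal value must also be unchanged when the σ-algebra of the second space is refined. Their Equivalence Theorem identifies strong duality with perfectness and with extension and projection properties. Its proof that strong duality implies perfectness uses only the stability requirement, and so gives no information about when a duality gap occurs.

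This paper gives an equivalence theorem in which no stability is required. We call a space a *hereditary duality space* if every sub σ-algebra of its completion is a duality space; the optimal values may vary with the σ-algebra. Theorem 3 gives an exact formula, valid for all probability spaces, for the supremum of the gaps on these σ-algebras, and five conditions equivalent to its vanishing. Theorem 4 adds to the Equivalence Theorem of Ramachandran and Rüschendorf two conditions that involve only the absence of a gap: hereditary duality of the square, and hereditary duality of the product with Lebesgue measure. For the latter product, the supremum of the gaps is exactly the amount by which the space fails to be perfect. An example in Section 4 shows that the sub σ-algebras cannot be left out, even if all finite powers are used. All results are proved in ZFC.

## 2 Notation and Preliminaries

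Throughout, $(X,\mathcal A,P)$ and $(Y,\mathcal C,Q)$ are probability spaces. Inner and outer measures are written $P_*$ and $P^*$, "c.g." means countably generated, and $\mathfrak c$ is the cardinality of the continuum. A set is *thick* if it meets every measurable set of positive measure; it then carries the trace measure. An *image* of $(X,\mathcal A,P)$ is a probability space into which $X$ has a measure preserving map, not necessarily onto. For descriptive set theory we refer to Kechris (1995).

Let $G=\{0,1\}^{\mathbb N}$ be the Cantor group, with Borel σ-algebra $\mathcal B$ and Haar probability $\lambda$. Let $\mathcal U_k$ be its partition according to the first $k$ coordinates. For a finite measure $m$ on $G$,
$$\sum_{U\in\mathcal U_k}m(U)^2\ \downarrow\ \sum_{a\in G}m(\{a\})^2 .\tag{1}$$
The law of a measurable $f:X\to G$ is denoted by $P_f$. Any Polish space may replace $G$ as the range of $f$, since it is Borel isomorphic to a Borel subset of $G$. The *Marczewski function* of a sequence of sets $A_n$ is $(1_{A_n})_n:X\to G$. By means of it, every $C\in\mathcal A\otimes\mathcal C$ can be written as $(f\times\mathrm{id})^{-1}(\bar C)$ with $\bar C\in\mathcal B\otimes\mathcal C$. Subscripts denote sections. The measure $P$ is *perfect* if $(P_f)_*(f(X))=1$ for all measurable $f$.

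Let $\mathcal M(P,Q)$ be the set of probabilities on $\mathcal A\otimes\mathcal C$ with marginals $P$ and $Q$. For bounded measurable $h$ put
$$S(h)=\sup_{\mu\in\mathcal M(P,Q)}\int h\,d\mu,\qquad I(h)=\inf\Big\{\int h_1\,dP+\int h_2\,dQ:\ h\le h_1\oplus h_2\Big\},$$
where $h_1,h_2$ are integrable and $(h_1\oplus h_2)(x,y)=h_1(x)+h_2(y)$. Always $S\le I$. We call $(X,\mathcal A,P)$ a *duality space* if $S(h)=I(h)$ for all $(Y,\mathcal C,Q)$ and all such $h$. It is a *strong* duality space if, moreover, $I(h)$ is unchanged when $\mathcal C$ is replaced by a sub σ-algebra for which $h$ is still measurable.

A *plan* is a measure on $\mathcal A\otimes\mathcal C$ whose marginals are at most $P$ and $Q$. Adding a multiple of the product of the two remainders turns a plan into a member of $\mathcal M(P,Q)$. Hence for $h\ge0$ the supremum $S(h)$ may be taken over plans.

We write $S(C)$ and $I(C)$ when $h=1_C$. It is well known that
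$$I(C)=\inf\{P(A)+Q(B):\ C\subset(A\times Y)\cup(X\times B)\}.\tag{2}$$
Indeed, if $1_C\le h_1\oplus h_2$, we may shift a constant so that $h_1,h_2\ge0$. The sets $\{h_1\ge r\}$ and $\{h_2\ge1-r\}$ then give a cover, and we integrate over $r\in(0,1)$. By (2) and the Borel-Cantelli lemma, $I(C)=0$ if and only if $C$ has such a cover with $P(A)=Q(B)=0$. We then call $C$ *marginally null*.

**Theorem 1** (Ramachandran and Rüschendorf (1995, 2000)). *A probability space is a strong duality space if and only if it is perfect. In particular, Borel probabilities on Polish spaces are duality spaces.*

A set is *universally null* if it is null for every atomless finite Borel measure.

**Theorem 2** (Grzegorek (1980)). *There is a universally null subset of $G$ whose cardinality is the least cardinality of a set that is not $\lambda$-null.*

Adding all finitely supported sequences to a nonnull set of least cardinality gives, by the zero-one law, a thick set $W\subset G$ of the same cardinality. We fix $W$ and an injection $\tau$ of $W$ into a universally null subset of $G\setminus\{0\}$. They have the following property.

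> **(G)** Let $s,t$ be measurable maps of a finite measure space into $G$, with $s\in W$ and $t=\tau\circ s$ everywhere. Then $s$ takes only countably many values outside a null set.

This holds because $\tau(W)$ is thick for the law of $t$, which therefore has no atomless part.

We also fix a Bernstein set $V\subset G$. Thus $V$ and $G\setminus V$ each meet every uncountable Borel set in $\mathfrak c$ points.

## 3 Hereditary Duality Spaces, Diffuse Perfectness and Related Properties

**Definition 1.** *Let $\Gamma(P)$ be the supremum of $I(h)-S(h)$ over all sub σ-algebras $\mathcal D$ of the completion of $\mathcal A$, all $(Y,\mathcal C,Q)$, and all $\mathcal D\otimes\mathcal C$-measurable $h$ with $0\le h\le1$. Here $S$ and $I$ refer to $(X,\mathcal D,P)$ and $(Y,\mathcal C,Q)$. We call $(X,\mathcal A,P)$ a hereditary duality space if $\Gamma(P)=0$, that is, if each $(X,\mathcal D,P)$ is a duality space.*

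We first reduce the gap to null sets. The argument adapts the perturbation of the marginals used by Beiglböck, Léonard and Schachermayer (2012).

**Proposition 1.** *For any $P,Q$ and any measurable $h$ with $0\le h\le1$, there is a measurable set $C$ with $S(C)=0$ and $I(h)\le S(h)+I(C)$.*

*Proof.* Let $t\ge0$, and let $\mu$ be a finite measure with marginals $a_\mu P$ and $b_\mu Q$. Multiplying $\mu$ by $\min(1,t/a_\mu)\min(1,t/b_\mu)$ makes its marginals at most $tP$ and $tQ$. Estimating the mass removed, we get
$$\int h\,d\mu\le tS(h)+\int(a_\mu-t)^+dP+\int(b_\mu-t)^+dQ .$$
Consequently
$$p(a,b)=\inf_{t,\mu}\Big\{tS(h)+\int(a+a_\mu-t)^+dP+\int(b+b_\mu-t)^+dQ-\int h\,d\mu\Big\}$$
is a finite sublinear functional on $L^1(P)\times L^1(Q)$. By the Hahn-Banach theorem it dominates a linear functional. Since $p(a,b)\le\int a^+dP+\int b^+dQ$, this functional is given by functions $h_1,h_2$ with values in $[0,1]$.

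From $p(1,1)\le S(h)$ we get $\int h_1dP+\int h_2dQ\le S(h)$. From $p(-a_\mu,-b_\mu)\le-\int h\,d\mu$ we get $\int h\,d\mu\le\int h_1\oplus h_2\,d\mu$. Apply the latter to the restrictions of plans to $C=\{h>h_1\oplus h_2\}$. It gives $S(C)=0$. Finally, $h\le h_1\oplus h_2+1_C$. □

The next definition uses $(X,\mathcal A,P)$ alone. It makes sense for every finite measure $P$.

**Definition 2.** *Let $f:X\to G$ be measurable. A mixture avoiding $f$ consists of a finite measure space $(Z,\mathcal Z,\rho)$, a kernel $(m_z)_{z\in Z}$ of finite measures on $G$, and a set $D\in\mathcal B\otimes\mathcal Z$ such that*

*(i) for every $z$, the measure $m_z$ is concentrated on $D_z$, and $D_z\cap f(X)=\emptyset$;*

*(ii) $\int m_z\,d\rho(z)\le P_f$.*

*Its weight is $\int m_z(G)\,d\rho$. It is atomless if every $m_z$ is atomless. Let $\iota(P)$ be the supremum of the weights over all $f$ and all mixtures avoiding $f$. Let $\gamma(P)$ be the same supremum over atomless mixtures. We call $P$ diffusely perfect if $\gamma(P)=0$.*

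Null sets of exceptional $z$ can be discarded. After changing $\rho$, we may also assume that the $m_z$ are probabilities, so that the weight is $\rho(Z)$. For $A\in\mathcal A$ we write $P_A$ for the restriction of $P$ to the space $A$.

**Proposition 2.**

*(a) $\iota(P)=\sup_f(P_f)^*(G\setminus f(X))$. Hence $\iota(P)=0$ if and only if $P$ is perfect, and $\gamma(P)\le\iota(P)$ is at most the mass of the atomless part of $P$.*

*(b) $\gamma$ is unchanged by completion and does not increase on passing to an image.*

*(c) There is $X_0\in\mathcal A$ with $\gamma(P_{X_0})=0$ and $P(X\setminus X_0)\le\gamma(P)$. The same statement holds for $\iota$.*

*(d) If $f_0:X\to G$ generates $\mathcal A$, it suffices to use $f_0$ in the definition of $\gamma(P)$.*

*Proof.* (a) If $B\subset f(X)$ is Borel, all the $m_z$ vanish on $B$, so the weight is at most $P_f(G\setminus B)$. Conversely, take $Z=G\setminus f(X)$, $\rho(B\cap Z)=(P_f)^*(B\cap Z)$, $m_z=\delta_z$ and $D_z=\{z\}$. For the last assertion, note that $f$ maps the atomic part of $P$, up to a null set, onto a countable subset of $f(X)$.

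(b) If $T:X\to X'$ preserves measure, a mixture avoiding $f'$ also avoids $f'\circ T$. A function measurable for the completion can be made $\mathcal A$-measurable by giving it one of its own values on a null set. This preserves its law and does not enlarge its range.

(c) Let $A_1,A_2,\dots$ be disjoint, and take mixtures avoiding $f_n:A_n\to G$. Their disjoint union avoids the function that equals $(n,f_n)$ on $A_n$ and $(0,0)$ elsewhere. Thus $\sum_n\gamma(P_{A_n})\le\gamma(P)$. Choose a maximal disjoint family with $\gamma(P_{A_n})=P(A_n)>0$, and let $X_0$ be the complement of its union. Then $P(X\setminus X_0)\le\gamma(P)$.

Suppose that an atomless mixture of positive weight avoids some $f:X_0\to G$. Write $\int m_z\,d\rho=r\cdot(P_{X_0})_f$, and multiply each $m_z$ by $1_{\{r>0\}}/r$. The new mixture shows that $\gamma(P_A)=P(A)>0$ for $A=\{x\in X_0:r(f(x))>0\}$. This contradicts maximality. The proof for $\iota$ is identical.

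(d) Any $f$ equals $g\circ f_0$ with $g$ Borel. Let $(\kappa_a)$ be a disintegration of $P_{f_0}$ along $g$. Given an atomless mixture avoiding $f$, put $m'_z=\int\kappa_a\,m_z(da)$ and $D'_z=g^{-1}(D_z)$. By (ii), $g$ maps $m'_z$ to $m_z$ for almost every $z$. This gives an atomless mixture of the same weight avoiding $f_0$. □

Let $\mathcal R$ be the algebra generated by the measurable rectangles. A *finitely additive plan* is a nonnegative additive function $\mu$ on $\mathcal R$ whose marginals are at most $P$ and $Q$. For $A\in\mathcal A$, the function $\mu(A\times\cdot)$ is dominated by $Q$, so it has a density $\mu_A:Y\to[0,1]$.

**Definition 3.** *A plan or finitely additive plan $\mu$ is diffuse if*
$$\inf_{\mathcal P}\int\sum_{A\in\mathcal P}\mu_A^2\,dQ=0,$$
*where $\mathcal P$ runs over the finite measurable partitions of $X$.*

By (1), a plan $m_y(da)Q(dy)$ on $G\times Y$ is diffuse when almost every $m_y$ is atomless. If $P$ is perfect, every finitely additive plan is countably additive (Marczewski and Ryll-Nardzewski (1953)). The following is the corresponding statement for diffuse perfectness.

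**Proposition 3.** *If $\gamma(P)=0$, every diffuse finitely additive plan $\mu$ is countably additive, and hence extends to a plan.*

*Proof.* Fix countably many rectangles. Let $f$ be the Marczewski function of their $X$-sides and of the cells of a sequence of partitions approaching the infimum in Definition 3. For almost every $y$, the function $U\mapsto\mu_{f^{-1}(U)}(y)$ is additive on the clopen subsets of $G$. By compactness it extends to a measure $m_y$.

The partitions $f^{-1}(\mathcal U_k)$ eventually refine each of the chosen partitions. By (1), almost every $m_y$ is therefore atomless. Also $\int m_y\,dQ\le P_f$. Put $\nu=m_y(da)Q(dy)$.

If a measurable set $D$ misses $f(X)\times Y$, the measures $1_{D_y}m_y$ form an atomless mixture avoiding $f$. Hence $\nu(D)=0$. It follows that $(f\times\mathrm{id})^{-1}(E)\mapsto\nu(E)$ is a well defined measure on $\sigma(f)\otimes\mathcal C$. It agrees with $\mu$ on the given rectangles. □

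To pass from countable additivity to duality we need a dichotomy. It is of the same kind as the results of Dellacherie (1972) on the thickness of capacities and of Mokobodzki (1978) on sets with countable sections. We give a direct proof. The case $n>1$ is needed only in Example 1.

**Proposition 4.** *Let $P$ be a Borel probability on $G^n$, let $J\subset\{1,\dots,n\}$, let $(Y,\mathcal C,Q)$ be arbitrary, and let $C\subset G^n\times Y$ be measurable. Then at least one of the following holds.*

*(i) There is a nonzero plan $m_y(da)Q(dy)$ concentrated on $C$ such that, for almost every $y$, each coordinate $a_j$ with $j\in J$ has an atomless law under $m_y$.*

*(ii) There are measurable $g_k:Y\to G$, $k\ge1$, such that $C$ is covered by a marginally null set and the sets $\{(a,y):a_j=g_k(y)\}$, $j\in J$, $k\ge1$.*

*Proof.* The set $C$ depends on $y$ through a Marczewski function, and both alternatives pull back along it. So we may assume $Y=G$. Suppose that (ii) fails.

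1°. By the Lusin-Novikov theorem, the atoms of a Borel kernel are covered by the graphs of countably many Borel functions. After removing countably many sets $\{a_j=g(y)\}$ from $C$, the remainder is not marginally null. By Theorem 1 it carries a nonzero plan.

We can therefore choose recursively nonzero plans $\nu^\alpha=m^\alpha_y(da)Q(dy)$ on $C$, for $\alpha<\omega_1$, with the following property. If $\alpha\ne\beta$ and $j\in J$, then for almost every $y$ the laws of $a_j$ under $m_y^\alpha$ and $m_y^\beta$ have no common atom. Keep uncountably many of these plans whose masses are at least some $c>0$.

2°. Give $C$ a finer Polish topology with the same Borel sets, and fix a complete metric for it. Let $(U_i)$ enumerate the clopen subsets of $G^n$. On the convex set $K$ of plans concentrated on $C$ with mass at least $c$, use the distance
$$\|\nu-\nu'\|_{BL}+\sum_i2^{-i}\int|m_y(U_i)-m'_y(U_i)|\,dQ,$$
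where $\|\cdot\|_{BL}$ is the bounded Lipschitz norm on $C$.

The space $K$ is separable. It is also complete. Indeed, a Cauchy sequence converges weakly to a measure $\nu$ on $C$ (Dudley (2002), Chapter 11). It then converges weakly on $G^n\times G$, so $\nu\in K$. Testing against continuous functions of $y$ identifies the $L^1$-limits in the second term with the densities belonging to $\nu$.

By (1), the function
$$e(\nu)=\sum_{j\in J}\int\sum_{b\in G}m_y(\{a:a_j=b\})^2\,dQ(y)$$
is a decreasing limit of continuous functions on $K$. So it is upper semicontinuous.

3°. By separability we can discard countably many indices so that every neighbourhood of a remaining $\nu^\alpha$ contains $\nu^\beta$ for uncountably many remaining $\beta$. Let $F$ be the closed convex hull of the remaining plans.

In a finite convex combination of these plans, replace each term by the average of $N$ nearby ones, with all indices distinct. The result is as close to the original combination as we wish. Its coefficients are at most $1/N$, so by 1° it satisfies $e\le n/N$. Hence $\{e<\varepsilon\}$ is open and dense in $F$ for every $\varepsilon>0$. Baire's theorem gives $\nu\in F$ with $e(\nu)=0$, which is (i). □

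**Proposition 5.** $\Gamma(P)\le\gamma(P)$.

*Proof.* In 1° and 2° we assume that $\gamma(P)=0$ and $S(C)=0$, and show that $C$ is marginally null.

1°. Suppose first that $C=\{(x,y):y\in B,\ f(x)=g(y)\}$, with $B\in\mathcal C$ and $f,g$ measurable maps into $G$. If $P_f(N)=0$, the part of $C$ where $g(y)\in N$ is marginally null. By the Lebesgue decomposition we may therefore assume that $(Q_B)_g$ has a finite density $q$ with respect to $P_f$. Put $r=1_B/(1+q\circ g)$. Then
$$\mu(A\times B')=\int_{B'}r(y)\,P(A\mid f=g(y))\,dQ(y)$$
defines a finitely additive plan.

Let $\mu^*$ be the outer measure obtained from $\mu$ by countable covers with rectangles. By Carathéodory's construction, $\mu^*$ is a measure on $\mathcal A\otimes\mathcal C$ with $\mu^*\le\mu$ on $\mathcal R$. So it is a plan. The complement of $C$ is the union of the $\mu$-null rectangles $X\times B^c$ and $f^{-1}(U)\times g^{-1}(U^c)$, with $U$ clopen. Since $S(C)=0$, we conclude that $\mu^*=0$. Thus for every $k$ there is a cover $(A_{ki}\times B_{ki})_i$ of $X\times Y$ with $\sum_i\mu(A_{ki}\times B_{ki})<2^{-k}$.

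Let $f'=(f,(1_{A_{ki}})_{k,i}):X\to G\times G$, and write $A_{ki}=f'^{-1}(U_{ki})$ with $U_{ki}$ Borel. Let $\kappa_a$ be a regular conditional law of $f'$ given $f=a$, concentrated on $\{a\}\times G$. The complement $D$ of $\bigcap_k\bigcup_i(U_{ki}\times B_{ki})$ misses $f'(X)\times Y$. It carries the measure $r(y)\kappa_{g(y)}(db)Q(dy)$, whose first marginal is at most $P_{f'}$.

Let $L$ be the Borel set of points $b=(a,a')$ with $\kappa_a(\{b\})>0$. The measures $r(y)1_{D_y\setminus L}\,\kappa_{g(y)}$ form an atomless mixture avoiding $f'$, so almost all of them vanish. Hence there is a $Q$-null set $N_2$ such that
$$\kappa_{g(y)}(L\cap D_y)=1\qquad(y\in B\setminus N_2).$$
The set $N_1=\{x:\kappa_{f(x)}(L)=1,\ f'(x)\notin L\}$ is $P$-null.

Suppose that $(x,y)\in C$ with $x\notin N_1$ and $y\notin N_2$. Then $f'(x)\in L$, so $f'(x)$ is an atom of $\kappa_{f(x)}=\kappa_{g(y)}$. It therefore lies in $D_y$, which is impossible. So $C$ is marginally null.

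2°. For general $C$, write $C=(f\times\mathrm{id})^{-1}(\bar C)$ and apply Proposition 4 to $P_f$ and $\bar C$, with $n=1$ and $J=\{1\}$. If (i) held, then
$$\mu(A\times B)=\int_B\int P(A\mid f=a)\,m_y(da)\,dQ(y)$$
would be a diffuse finitely additive plan, because $\mu_{f^{-1}(U)}(y)=m_y(U)$. By Proposition 3 it would extend to a plan. The image of this plan under $f\times\mathrm{id}$ is $m_y(da)Q(dy)$, so it would give positive mass to $C$.

Hence (ii) holds. Each set $C\cap\{f(x)=g_k(y)\}$ has the form treated in 1°, with $B=\{y:(g_k(y),y)\in\bar C\}$. So $C$ is marginally null.

3°. Now let $P$ be arbitrary. Given $Q$ and $0\le h\le1$, take $C$ from Proposition 1 and $X_0$ from Proposition 2(c). The set $C\cap(X_0\times Y)$ is marginally null. This is trivial if $P(X_0)=0$, and otherwise follows from 2° applied to $P_{X_0}/P(X_0)$. Therefore
$$I(h)-S(h)\le I(C)\le P(X\setminus X_0)\le\gamma(P).$$
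By Proposition 2(b), the same bound holds on every sub σ-algebra of the completion. □

For the reverse inequality we must turn an atomless mixture into a duality gap. The first step extracts from the measures $m_z$ a single random variable that is nearly uniform under most of them. The use of random signs is familiar from approximate purification; see Aumann, Katznelson, Radner, Rosenthal and Weiss (1983).

**Proposition 6.** *Let $\rho$ be a finite measure, $(m_z)$ a kernel of atomless probabilities on $G$, and $\varepsilon>0$. There is a continuous $\varphi:G\to G$ with $\int\|m_z\varphi^{-1}-\lambda\|\,d\rho\le\varepsilon$, where $\|\cdot\|$ is the total variation norm.*

*Proof.* Suppose that the first $n\ge0$ coordinates of $\varphi$ have been chosen. Let $E_\sigma$, $\sigma\in\{0,1\}^n$, be their clopen level sets, and put $d_n(z)=\sum_\sigma|m_z(E_\sigma)-2^{-n}|$.

For large $k$, each $E_\sigma$ is a union of cells of $\mathcal U_k$. Attach independent symmetric signs $\xi_U$ to the cells, and put $\Delta_\sigma(z)=\sum_{U\subset E_\sigma}\xi_Um_z(U)$. The expectation of $\int\sum_\sigma|\Delta_\sigma|\,d\rho$ is at most
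$$2^n\int\Big(\sum_{U\in\mathcal U_k}m_z(U)^2\Big)^{1/2}d\rho,$$
which tends to $0$ by (1). Fix $k$ and signs with $\int\sum_\sigma|\Delta_\sigma|\,d\rho\le\varepsilon2^{-n-1}$, and let the next coordinate of $\varphi$ be $(1+\xi_U)/2$ on $U$.

Then $d_{n+1}\le d_n+\sum_\sigma|\Delta_\sigma|$. Since $d_0=0$ and $d_n(z)\uparrow\|m_z\varphi^{-1}-\lambda\|$, the assertion follows. □

**Proposition 7.** *Suppose that an atomless mixture of weight $c>0$ avoids $f$, and let $\varepsilon>0$. Then there are a set $X'$ with $f(X)\subset X'\subset G$, carrying its Borel sets and the law of $f$, a c.g. space $(Y,\mathcal C,Q)$, and a measurable $C\subset X'\times Y$ with $S(C)=0$ and $I(C)\ge c-\varepsilon$.*

*Proof.* We may assume that the $m_z$ are probabilities and that $\mathcal Z$ is c.g. Identifying $G$ with $G^3$, Proposition 6 gives a continuous $\varphi=(\varphi_1,\varphi_2,\varphi_3):G\to G^3$ such that $d(z)=\|m_z\varphi^{-1}-\lambda^3\|$ has integral at most $\varepsilon$.

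1°. Enumerate, in order type at most $\mathfrak c$, the pairs of measurable sets $A\subset G$ and $B\subset Z\times G^3$ with
$$P_f(A)+(\rho\otimes\lambda^3)(B)<c-\varepsilon .$$
Let $(A,B)$ be the pair at stage $\alpha$. The integral of $m_z(A)+\lambda^3(B_z)+d(z)$ is less than $c=\rho(Z)$, so this sum is less than $1$ for some $z$. Choose a compact $K\subset D_z\setminus A$ with $m_z(K)>\lambda^3(B_z)+d(z)$. The compact set $R=\varphi(K)$ satisfies $\lambda^3(R)>\lambda^3(B_z)$.

By Fubini's theorem and the thickness of $W$, there is $s\in W$ with $\lambda^2(R_s)>\lambda^2(B_{z,s})$. Next, there is $u\in V$, not used at an earlier stage, with $\lambda(R_{s,u})>\lambda(B_{z,s,u})$. By translation invariance, there is $v\in R_{s,u}$ with $v+\tau(s)\notin B_{z,s,u}$. Choose $x_\alpha\in K$ with $\varphi(x_\alpha)=(s,u,v)$, and put
$$y_\alpha=(z,s,u,v+\tau(s)).$$
Then $x_\alpha\notin A$ and $y_\alpha\notin B$.

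2°. Put
$$X'=f(X)\cup\{x_\alpha\}_\alpha,\qquad Y_0=\{y_\alpha\}_\alpha\cup\big(Z\times G\times(G\setminus V)\times G\big).$$
The set $Y_0$ is thick for $\rho\otimes\lambda^3$. Let $Y$ consist of $Y_0$, with the trace measure, and one further point of mass $1-c$. Define the measurable set
$$C=\{(x,(z,s,u,w))\in X'\times Y_0:\ x\in D_z,\ \varphi_2(x)=u\}.$$

It contains every $(x_\alpha,y_\alpha)$, and it has no other points. Indeed, $x\in D_z$ excludes $x\in f(X)$, so $x=x_\alpha$ for some $\alpha$. Then $u$ is the element of $V$ used at stage $\alpha$, and this forces $y=y_\alpha$. By 1° and (2), $I(C)\ge c-\varepsilon$.

Everywhere on $C$ we have $s\in W$ and $\varphi_3(x)+w=\tau(s)$. By (G), a plan concentrated on $C$ lives on countably many values of $s$. Each value of $s$ defines a $Q$-null set, so the plan is zero. Hence $S(C)=0$. □

**Proposition 8.** $\Gamma(P)\ge\gamma(P)$.

*Proof.* 1°. Suppose that $X$ has a null subset $N$ of cardinality $\mathfrak c$. In the situation of Proposition 7, redefine $f$ on $N$ so that it maps $N$ onto $X'$. The new function $\tilde f:X\to X'$ is surjective, is measurable for the completion, and has the same law as $f$.

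On $\mathcal D=\sigma(\tilde f)$ consider $\tilde C=(\tilde f\times\mathrm{id})^{-1}(C)$. Plans push forward, so $S(\tilde C)=0$. By (2) and surjectivity, $I(\tilde C)=I(C)$. Hence $\Gamma(P)\ge\gamma(P)$.

2°. Suppose that every null subset of $X$ has cardinality less than $\mathfrak c$. Let $X_1$ be the atomless part of $X$, and let $c=P(X_1)$. By Proposition 2(a) it suffices to prove $\Gamma(P)\ge c$, and we may assume $c>0$.

Let $\ell$ be Lebesgue measure on $[0,1)$, with addition modulo $1$. Choose $f:X_1\to[0,1)^3$ with law $c\ell^3$, and let $\mathcal D$ be generated by $X_1$ and $f$. The set $X'=f(X_1)$ is thick. For each $u$, fewer than $\mathfrak c$ of its points have first coordinate $u$.

Let $Y=[0,1)^4$. Call $p=(u,a,b)$ *incident* with $y=(u',\theta,r,w)$ if $u=u'$ and $r\equiv b+\theta a\pmod 1$. For a meager set $M\subset[0,1)$, let $Y_M$ be the set of $y$ such that exactly one $p\in X'$ is incident with $y$, and this $p$ satisfies $a+w\notin M$. We claim:

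> If $A,B$ are Borel and $\ell^3(A)+\ell^4(B)<1$, then some $p\in X'\setminus A$ is incident with some $y\in Y_M\setminus B$.

Fix $t\notin M$. The map $\eta(p,\theta)=(u,\theta,b+\theta a,t-a)$ preserves $\ell^4$. By Fubini's theorem and thickness, there is $p\in X'\setminus A$ such that $\eta(p,\theta)\notin B$ for a set of $\theta$ of positive measure. Any other point of $X'$ with the same first coordinate is incident with $\eta(p,\theta)$ for at most one $\theta$. Fewer than $\mathfrak c$ values of $\theta$ are excluded in this way, and the claim follows.

Taking $A=\emptyset$ shows that each $Y_M$ is thick. Also $\bigcap_nY_{M_n}=Y_{\bigcup_nM_n}$. Let $\mathcal C$ be the σ-algebra of sets that agree with a Borel set on some $Y_M$. Then $\ell^4$ extends to a probability $Q$ on $\mathcal C$ with $Q(Y_M)=1$ for all $M$.

Let $C$ consist of the pairs $(x,y)\in X_1\times Y$ with $f(x)$ incident with $y$. The claim and (2) give $I(C)\ge c$. For a plan concentrated on $C$, the law of $a+w$ is concentrated on a meager Borel set $M$, as is every finite Borel measure on $[0,1)$. But $a+w\notin M$ on $C\cap(X\times Y_M)$, and $Q(Y_M)=1$. So the plan is zero, and $S(C)=0$. □

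We now introduce the diffuse counterparts of the extension and projection properties of Ramachandran and Rüschendorf (2000). Let $\pi_Y$ be the projection onto $Y$.

**Definition 4.** *The space $(X,\mathcal A,P)$ has the diffuse extension property if, for every $(Y,\mathcal C,Q)$ and every sub σ-algebra $\mathcal C_0\subset\mathcal C$, each diffuse plan for $P$ and $Q|_{\mathcal C_0}$ extends to a plan for $P$ and $Q$. It has the diffuse projection property if $Q_*(\pi_Y(C))\ge\mu(C)$ for every $(Y,\mathcal C,Q)$, every diffuse plan $\mu$ and every $C\in\mathcal A\otimes\mathcal C$.*

**Proposition 9.** *Each of the following conditions implies the next: every diffuse finitely additive plan with any second space is countably additive; the diffuse extension property; the diffuse projection property; $\gamma(P)=0$.*

*Proof.* 1°. Let $\mu$ be a diffuse plan for $P$ and $Q|_{\mathcal C_0}$. The formula $A\times B\mapsto\int_B\mu_A\,dQ$, for $B\in\mathcal C$, defines a diffuse finitely additive plan. If it is countably additive, it gives the required extension.

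2°. By Łoś and Marczewski (1949), $Q$ extends to a probability $Q'$ on $\sigma(\mathcal C,\pi_Y(C))$ with $Q'(\pi_Y(C))=Q_*(\pi_Y(C))$. If $\mu$ extends to a plan for $P$ and $Q'$, then $\mu(C)\le Q'(\pi_Y(C))$.

3°. Suppose that an atomless mixture of probabilities, of weight $c>0$, avoids $f$. Using a Marczewski function $\psi:Z\to G$, write $m_z=\bar m_{\psi(z)}$ and $D_z=\bar D_{\psi(z)}$ with $\bar m$ and $\bar D$ Borel. Let $Y$ be $G$, with the measure $\rho\psi^{-1}$, together with one point of mass $1-c$.

The plan $\nu=\bar m_y(da)\,\rho\psi^{-1}(dy)$ for $P_f$ and $Q$ is diffuse, and $\nu(\bar D)=c$. Disintegrate it as $\kappa_a(dy)P_f(da)$. Then $\mu=\kappa_{f(x)}(dy)P(dx)$ is a diffuse plan that gives mass $c$ to $C=(f\times\mathrm{id})^{-1}(\bar D)$. However, $\pi_Y(C)\subset G\setminus\psi(Z)$ has inner measure $0$. So the diffuse projection property fails. □

Finally we compare $\gamma$ with $\iota$ on products. We use the fact that products of perfect measures are perfect (Ramachandran (1979)).

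**Proposition 10.** $\gamma(P\otimes\lambda)=\iota(P)$ *and* $\gamma(P\otimes P)\ge\iota(P)^2$.

*Proof.* Fix $f$, and take $Z$ and $\rho$ as in the proof of Proposition 2(a). Let $g$ be a measurable map of another probability space into $G$, and let $\sigma$ be the atomless part of its law. The measures $\delta_z\otimes\sigma$, with $D_z=\{z\}\times G$, form an atomless mixture of weight $\rho(Z)\sigma(G)$ avoiding $f\times g$.

For the identity map of $(G,\lambda)$ we have $\sigma(G)=1$. For $g=f$ we have $\sigma(G)\ge\rho(Z)$, because the atoms of $P_f$ lie in $f(X)$. This proves both lower bounds.

By Proposition 2(c) there is $X_0$ with $P_{X_0}$ perfect and $P(X\setminus X_0)\le\iota(P)$. Since $P_{X_0}\otimes\lambda$ is perfect, the range of any measurable function on $X\times G$ has inner measure at least $P(X_0)$ for its law. Hence $\gamma(P\otimes\lambda)\le\iota(P\otimes\lambda)\le\iota(P)$. □

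We can now state the main results.

**Theorem 3 (Equivalence Theorem for hereditary duality).** *For every probability space $(X,\mathcal A,P)$,*
$$\Gamma(P)=\gamma(P).$$
*Moreover, the following are equivalent:*

*(a) the space is a hereditary duality space;*

*(b) it is diffusely perfect;*

*(c) it has the diffuse extension property;*

*(d) it has the diffuse projection property;*

*(e) every diffuse finitely additive plan, with any second space, is countably additive;*

*(f) every image of the space is a duality space.*

*Proof.* Propositions 5 and 8 give the formula, and hence (a)⇔(b). Propositions 3 and 9 give (b)⇒(e)⇒(c)⇒(d)⇒(b). Propositions 2(b) and 5 give (b)⇒(f), and Proposition 7 gives (f)⇒(b). □

**Theorem 4.** *For every probability space $(X,\mathcal A,P)$,*
$$\Gamma(P\otimes\lambda)=\sup_f\,(P_f)^*(G\setminus f(X))=\iota(P),\qquad\Gamma(P\otimes P)\ge\iota(P)^2 .$$
*Moreover, the following are equivalent:*

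*(a) the space is a strong duality space;*

*(b) $P$ is perfect;*

*(c) $P\otimes P$ is a hereditary duality space;*

*(d) $P\otimes\lambda$ is a hereditary duality space.*

*Proof.* The formulas follow from Theorem 3 and Propositions 2(a) and 10. They give (c)⇒(b) and (d)⇔(b). If $P$ is perfect, so is $P\otimes P$, and then $\Gamma(P\otimes P)\le\iota(P\otimes P)=0$. The equivalence (a)⇔(b) is Theorem 1. □

## 4 Consequences of the Equivalence Theorem and Comments

Theorem 3 turns questions about hereditary duality into questions about mixtures, which are often easy to answer.

*H*1. For any two probability spaces and any bounded measurable $h$,
$$I(h)-S(h)\le\min\{\gamma(P),\gamma(Q)\}\,(\sup h-\inf h).$$

*H*2. A space is a hereditary duality space if and only if each of its c.g. sub σ-algebras is one. Indeed, Definition 2 involves one function $f$ at a time.

*H*3. Hereditary duality passes to images. In particular, it passes from a thick subspace to the whole space.

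*H*4. Hereditary duality passes to absolutely continuous probabilities and to countable convex combinations of probabilities on the same measurable space. For the first, let $P'\ll P$ and multiply the measures of a mixture for $P'$ by $1/(1+dP'_f/dP_f)$. For the second, let $P=\sum\alpha_nP_n$ and split a mixture for $P$ by means of the densities $\alpha_n\,d(P_n)_f/dP_f$.

The first example shows that hereditary duality is strictly weaker than perfectness, and that the word "hereditary" cannot be omitted from Theorem 4(c).

**Example 1.** *There is a thick $X\subset G$ whose trace measure $P$ satisfies $\iota(P)=1$ and $\Gamma(P)=0$, and all of whose finite powers are duality spaces. In particular, $P\otimes P$ is a duality space with $\Gamma(P\otimes P)=1$.*

*Proof.* Enumerate in order type $\mathfrak c$ the Cantor sets $K\subset G^n$, $n\ge1$, on which every coordinate is injective. At each stage choose a point of $K$ none of whose coordinates has been excluded, and put its coordinates into $X$. If $n=1$, also exclude a point of $K$ not yet in $X$. Both choices are possible because fewer than $\mathfrak c$ points have been used.

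Then $X$ is a Bernstein set, so $\iota(P)=1$. Borel sets disjoint from $X$ are countable, so $\gamma(P)=0$ by Proposition 2(d). In addition:

> (∗) $X^n$ is thick for every finite measure on $G^n$ whose coordinate laws are atomless.

To see this, take in a given set of positive measure a nonempty compact set $L$ that is the support of the measure restricted to $L$. The pairs of points sharing a coordinate form a closed null subset of $L^2$, which is therefore nowhere dense in $L^2$. By Mycielski's theorem (Kechris (1995), 19.1), $L$ contains one of the enumerated Cantor sets. In particular, $P^{\otimes n}$ is the trace of $\lambda^n$.

Let $\bar C\subset G^n\times Y$ be measurable, and suppose that its trace $C$ on $X^n\times Y$ has $S(C)=0$. We prove by induction on $|J|$ that $C$ is marginally null whenever
$$\bar C\subset\{(a,y):a_i=g_i(y)\text{ for all }i\notin J\}$$
for some measurable functions $g_i$. The case $J=\{1,\dots,n\}$ and Proposition 1 then show that $P^{\otimes n}$ is a duality space.

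Let $H$ be a measurable hull of $Y_1=\{y:g_i(y)\in X\text{ for all }i\notin J\}$. We may replace $\bar C$ by $\bar C\cap(G^n\times H)$, since this does not change $C$. Apply Proposition 4 to $\lambda^n$, $J$ and $\bar C$.

Suppose that (i) holds, with a plan $\nu=m_y(da)Q(dy)$, and let $\nu(D)>0$. The set of $y$ with $m_y(D_y\cap\bar C_y)>0$ is a subset of $H$ of positive measure. So it contains some $y\in Y_1$ for which the coordinates in $J$ have atomless laws. By (∗) applied to those coordinates, or trivially if $J=\emptyset$, the section $D_y$ meets $X^n$. Thus $X^n\times Y$ is thick for $\nu$. The trace of $\nu$ is a nonzero plan on $C$, a contradiction.

So (ii) holds. It covers $C$ by a marginally null set and countably many subsets to which the induction hypothesis applies. □

In Example 1, the complement of $X$ contains no Cantor set. The second example shows that hereditary duality does not require this, even after a null set is discarded. The mixtures in Definition 2 therefore cannot be replaced by individual Cantor sets.

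**Example 2.** *There is a thick subset $X$ of a compact metrizable group that is a hereditary duality space for the trace of Haar measure, although every Borel set of positive measure contains a Cantor set disjoint from $X$.*

*Proof.* Let $\Omega=G\times G\times G^{\mathbb N}$, with points $(s,u,k)$. For $t\in G\setminus\{0\}$ let
$$H_t=\{(a_it)_{i\in\mathbb N}:a\in G\}.$$
This is an uncountable compact subgroup of $G^{\mathbb N}$. The first nonzero term of each of its nonzero elements is $t$.

Enumerate the Borel sets $F\subset\Omega$ of positive measure in order type $\mathfrak c$. For each $F$, choose $s\in W$ and a previously unused $u\in V$ such that $F_{s,u}$ has positive measure. By Fubini's theorem, $F_{s,u}$ meets some coset of $H_{\tau(s)}$ in an uncountable set. Choose a Cantor set $K_F$ in this intersection. Let $X$ be the complement of the union of the sets $\{(s,u)\}\times K_F$. It contains $G\times(G\setminus V)\times G^{\mathbb N}$, so it is thick.

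By Theorem 3 and Proposition 2(d), it suffices to show that an atomless mixture of probabilities avoiding the inclusion $X\to\Omega$ has weight zero. The projection of $D_z$ to the coordinate $u$ is an analytic subset of $V$, hence countable. Let $E$ be the set of triples $(x,x',z)$ in which $x,x'$ are distinct points of $D_z$ with the same coordinate $u$. Since $m_z$ is atomless, $(m_z\otimes m_z)(E_z)>0$ for every $z$.

On $E$, the first nonzero term of $k+k'$ is $\tau(s)$. Apply (G) to the measure $m_z(dx)m_z(dx')\rho(dz)$ on $E$. It shows that $s$ takes only countably many values there, outside a null set. The law of $x$ is dominated by Haar measure, so $E$ is null. Hence $\rho(Z)=0$. □

**Comments.** 1. Theorem 4 is a correct substitute for the withdrawn assertion of Ramachandran and Rüschendorf (1996). The absence of a gap does force perfectness, provided that it is required on all sub σ-algebras of the completed square.

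2. Example 1 and Theorem 3 show that the classes of perfect spaces, hereditary duality spaces, duality spaces and all probability spaces are strictly increasing. As a by-product, both questions at the end of Ramachandran and Rüschendorf (2000) have affirmative answers. Example 1 also shows that hereditary duality is not preserved by products, and that duality is not preserved by images.

3. Theorem 3 concerns all sub σ-algebras of the completion at once. It does not settle the following questions.

> *Q*1. Can duality on the single σ-algebra $\mathcal A$ be characterized by a condition of the kind given in Definition 2?
>
> *Q*2. Does $\Gamma(P)$ change if only sub σ-algebras of $\mathcal A$ itself are allowed in Definition 1?
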